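# A Short Proof of Normal Approximation for Bias-Reduced Estimation of Smooth Additive Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a smooth additive function of a vector $\boldsymbol\theta\in\mathbb R^d$ that is observed $n$ times in Gaussian noise. Zhou and Li (2021) proved normal approximation and mean squared error bounds for the iterative bootstrap estimator of $f(\boldsymbol\theta)$, using truncation and Gaussian concentration. We give a short, self-contained proof that needs no tail estimate. Apart from the bias computation, it consists of one pointwise bound on a univariate derivative and one Gaussian integration by parts. The conclusion is also stronger: the approximation holds in total variation, the logarithmic factor disappears, and the numerical constants do not depend on the smoothness.

## 1. Introduction

Suppose that one observes

$$\mathbf x_i=\boldsymbol\theta+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

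where the $\boldsymbol\varepsilon_i\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$ are independent, and wishes to estimate

$$f(\boldsymbol\theta)=\sum_{j=1}^d f_j(\theta_j) \tag{1.2}$$

for known components $f_j$ of Hölder smoothness $\beta$. The plug-in estimator $f(\bar{\mathbf x})$ accumulates bias from all $d$ coordinates. Iterating the bootstrap is a classical remedy (Hall and Martin, 1988), which was developed for high dimensional functionals by Koltchinskii (2020) and Koltchinskii and Zhilova (2021a).

Zhou and Li (2021) studied the resulting estimator $g(\bar{\mathbf x})$, defined in (3.1) below, for additive functions. Put

$$s:=\frac{\sigma}{\sqrt n},\qquad G:=\|\nabla f(\boldsymbol\theta)\|>0,\qquad W:=\frac{g(\bar{\mathbf x})-f(\boldsymbol\theta)}{sG},$$

and let $Z$ be standard normal. Their main result, Theorem 5.1 of that paper, gives for $\beta\ge2$ the bounds

$$\sup_{x\in\mathbb R}\big|\mathbb P\{W\le x\}-\mathbb P\{Z\le x\}\big|\le \frac CG\Big(s^{\beta-1}d\ \vee\ s\sqrt{d\log(1/s^2)}\Big) \tag{1.3}$$

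and

$$\mathbb E^{1/2}W^2\le C'\Big(1+\frac{s\sqrt d\vee s^{\beta-1}d}{G}\Big), \tag{1.4}$$

where $C$ and $C'$ depend only on the smoothness parameters $\beta,L,L'$ of Section 2.2.

Their proof, like that of Koltchinskii and Zhilova (2021a), goes through an exponential tail bound for the Taylor remainder of $g$. The remainder is truncated by the method of Koltchinskii and Lounici (2016), the truncation is shown to be Lipschitz, and Gaussian concentration is applied. We know of no other proof of (1.3). In related work, Koltchinskii and Zhilova (2021b) treated general smooth functionals when the noise satisfies a Poincaré inequality. Estimators based on higher order expansions were studied by Zhou et al. (2021), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026).

We use the method of Stein (1972) instead. Combining it with Gaussian integration by parts is a well-established idea, see Chatterjee (2009) and Nourdin and Peccati (2009). Our Lemma 2 is an elementary variant of such bounds, close to Proposition 3.1 in Nualart and Zhou (2018). Chen and Shao (2007) also applied Stein's method to a linear statistic plus a remainder. The observation made here is that, after integrating by parts in the fixed direction $\nabla f(\boldsymbol\theta)$, one needs only second moments of the remainder and of its gradient. By additivity, both follow from a single one-dimensional inequality.

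**Contributions and paper organization.** Section 3 defines the estimator and bounds its bias. Section 4 gives the two second moment bounds. Section 5 gives a total variation bound and deduces (1.3) and (1.4). It also shows that the explicit value of $C$ printed in Zhou and Li (2021) needs a qualification, which we supply. All proofs are in Appendix A, and none relies on a result from the papers above.

## 2. Preliminaries

### 2.1. Notations

The Euclidean norm is $\|\cdot\|$, the supremum norm on $\mathbb R$ is $\|\cdot\|_\infty$, and $\vee$ denotes a maximum. The total variation distance is

$$d_{\rm TV}(X,Y):=\sup_{A\ \rm Borel}|\mathbb P\{X\in A\}-\mathbb P\{Y\in A\}|=\sup_{\psi}|\mathbb E\psi(X)-\mathbb E\psi(Y)|,$$

where $\psi$ ranges over continuous functions from $\mathbb R$ to $[0,1]$. In particular, $d_{\rm TV}(W,Z)$ dominates the left side of (1.3). We write the sample mean as $\bar{\mathbf x}=\boldsymbol\theta+s\mathbf z$, so that $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_d)$.

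### 2.2. Hölder Class and Additive Structure

Let $\beta>1$, $\ell=\lfloor\beta\rfloor$ and $\gamma=\beta-\ell$.

**Definition 1.** *A function of the form (1.2) belongs to $\mathcal F_d^\beta$ if every $f_j:\mathbb R\to\mathbb R$ is $\ell$ times differentiable and*

$$|f_j^{(\ell)}(x)-f_j^{(\ell)}(y)|\le L|x-y|^\gamma\quad(x\ne y),\qquad \|f_j^{(k)}\|_\infty\le L'\quad(0\le k\le\ell).$$

This is the class of Zhou and Li (2021). The domain is the whole line because the estimator evaluates $f_j$ at Gaussian points. The proofs allow any $\gamma\in[0,1]$, so at integer $\beta$ they cover both conventions $\ell=\beta$ and $\ell=\beta-1$. We set $M:=L\vee L'$.

## 3. Bias Reduction

For a bounded measurable $w:\mathbb R\to\mathbb R$, let

$$\mathcal Bw(x):=\mathbb E\,w(x+sZ)-w(x)$$

be the bias of the plug-in estimator of $w(x)$. The iterative bootstrap estimator is

$$g(\bar{\mathbf x}):=\sum_{j=1}^d g_j(\bar x_j),\qquad g_j:=\sum_{k=0}^{\ell-1}(-\mathcal B)^kf_j. \tag{3.1}$$

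**Remark 1.** Zhou and Li (2021) call this estimator $f_{\ell-1}(\bar{\mathbf x})$. Their integral formula for $\mathcal B^k$ is the $k$-fold iterate of $\mathcal Bw(x)=\mathbb E[w'(x+\tau sZ)\,sZ]$, with $\tau$ uniform on $[0,1]$ and independent of $Z$. We will not need it.

Each application of $\mathcal B$ trades one derivative for one power of $s$.

**Lemma 1.** *If $w$ is $k$ times differentiable and $w,w',\dots,w^{(k)}$ are bounded, then*

$$(\mathcal Bw)^{(k)}=\mathcal B(w^{(k)})\qquad\text{and}\qquad\|\mathcal B^kw\|_\infty\le(4s/5)^k\,\|w^{(k)}\|_\infty .$$

**Theorem 3.1.** *Let $f\in\mathcal F_d^\beta$ with $\beta>1$. In model (1.1),*

$$|\mathbb E\,g(\bar{\mathbf x})-f(\boldsymbol\theta)|\le Ls^\beta d .$$

Both statements are proved in Appendix A.1. The rate is that of Zhou and Li (2021), and the telescoping identity behind it is the one used by Koltchinskii and Zhilova (2021a).

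## 4. Moment Inequalities

Put $q:=s\vee s^{\beta-1}$ if $\beta\ge2$, and $q:=s^{\beta-1}$ if $1<\beta<2$. Define

$$b:=\frac{Ls^{\beta-1}d}{G},\qquad v:=\frac{Mq\sqrt d}{G}.$$

Theorem 3.1 says that $|\mathbb EW|\le b$. The next result shows that $v$ controls the distance of $W-\mathbb EW$ from a linear function of the noise.

**Theorem 4.1.** *Let $f\in\mathcal F_d^\beta$ with $\beta>1$, and let $\mathbf u:=\nabla f(\boldsymbol\theta)/G$. In model (1.1),*

$$W=\mathbb EW+\langle\mathbf u,\mathbf z\rangle+R(\mathbf z), \tag{4.1}$$

*where $R$ is continuously differentiable with bounded gradient, and*

$$\mathbb E^{1/2}R(\mathbf z)^2\le5v,\qquad \mathbb E^{1/2}\|\nabla R(\mathbf z)\|^2\le5v. \tag{4.2}$$

The proof is in Appendix A.2.

**Remark 2.** The linear term in (4.1) uses the gradient of $f$ rather than that of $g$. It is therefore exactly standard normal, and no separate comparison of variances is needed.

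## 5. Normal Approximation

The first bound in (4.2), combined with Chebyshev's inequality, would give an approximation error of order $v^{2/3}$ only. The following lemma uses the second bound to reach order $v$.

**Lemma 2.** *Let $\mathbf u$ be a unit vector, and let $R:\mathbb R^d\to\mathbb R$ be continuously differentiable with bounded gradient. Then*

$$d_{\rm TV}\big(\langle\mathbf u,\mathbf z\rangle+R(\mathbf z),\,Z\big)\le2\,\mathbb E\|\nabla R(\mathbf z)\|+\sqrt{\pi/2}\;\mathbb E|R(\mathbf z)| .$$

The proof is in Appendix A.3. The main result follows at once.

**Theorem 5.1.** *Let $f\in\mathcal F_d^\beta$ with $\beta>1$. In model (1.1), for all $n,d\ge1$, all $\sigma>0$ and all $\boldsymbol\theta$ with $\nabla f(\boldsymbol\theta)\neq\mathbf 0$,*

$$d_{\rm TV}(W,Z)\le17v+\frac b2,\qquad \big|\mathbb E^{1/2}W^2-1\big|\le5v+b. \tag{5.1}$$

**Corollary 5.1.** *Suppose in addition that $\beta\ge2$, and put $\Delta:=MG^{-1}(s\sqrt d\vee s^{\beta-1}d)$. Then*

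$$d_{\rm TV}(W,Z)\le18\Delta,\qquad \mathbb E^{1/2}W^2\le1+6\Delta. \tag{5.2}$$

*In particular, (1.4) holds, and (1.3) holds with each of the following constants:*

* *(a) $C=18\sqrt\beta\,M$ for all $n,d,\sigma$, where the logarithm in (1.3) is read as zero if $s>1$;*
* *(b) $C=18M$ whenever $n\ge e\sigma^2$;*
* *(c) $C=M$ whenever $n/\sigma^2$ exceeds a large absolute constant.*

The proofs are in Appendices A.4 and A.5.

**Remark 3.** The constant printed in Theorem 5.1 of Zhou and Li (2021) is

$$C_3^*=L\vee L'\vee\frac{L\,\Gamma(\gamma+3/2)\,2^{\gamma/2}}{1+\gamma}\Big(\frac2\pi\Big)^{\ell/2}.$$

For $\ell\ge2$ it equals $M$, since $\Gamma(\gamma+3/2)<4/3$, $2^{\gamma/2}\le1+\gamma$ and $2/\pi<3/4$. Part (c) thus recovers the printed constant. However, neither $M$ nor any absolute multiple of $M$ makes (1.3) true for all $\beta$ and all $s<1$, as the example in Appendix A.6 shows. One must either let $C$ grow with $\beta$, as in (a), or restrict $n/\sigma^2$, as in (b) and (c).

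**Remark 4.** Fix $\sigma,L,L'$ and $\beta\ge2$. Let $d=n^\alpha$ with $0<\alpha<1$, and suppose that $G$ is of order $\sqrt d$. Then $\Delta=O(n^{-1/2}\vee n^{(1+\alpha-\beta)/2})\to0$. Hence $W$ converges to $Z$ in total variation. By (5.1), the mean squared error is also asymptotic to the Cramér–Rao value $\sigma^2G^2/n$.

**Remark 5.** For $1<\beta<2$ we have $g=f$ and $v\vee b\le Ms^{\beta-1}d/G$. So (5.1) also gives the bounds for the plug-in estimator in Theorem 5.2 of Zhou and Li (2021), with constant $18M$ in the normal approximation.

## 6. Conclusion and Discussion

The normal approximation and mean squared error bounds for the estimator (3.1) follow from its bias and the pointwise inequality (A.2). The truncation, the Lipschitz lemma and the concentration inequality of the earlier proof are all avoided, and the logarithm in (1.3) is not needed. We have not optimized the numerical constants. The exponential concentration bound and the minimax lower bound of Zhou and Li (2021) are separate results, which we neither use nor reprove.

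## A. Proofs

### A.1. Proofs of Lemma 1 and Theorem 3.1

By dominated convergence, $\mathcal B$ commutes with differentiation. By the mean value theorem, $\|\mathcal Bw\|_\infty\le s\,\mathbb E|Z|\,\|w'\|_\infty$, and $\mathbb E|Z|=\sqrt{2/\pi}<4/5$. Iterating this inequality proves Lemma 1.

For the theorem, the sum in (3.1) telescopes:

$$\mathbb E\,g_j(\bar x_j)=(g_j+\mathcal Bg_j)(\theta_j)=f_j(\theta_j)-(-\mathcal B)^\ell f_j(\theta_j). \tag{A.1}$$

Let $w=f_j^{(\ell-1)}$. The mean value theorem and the Hölder condition give

$$|w(x+y)-w(x)-yw'(x)|\le L|y|^{1+\gamma}.$$

Take $y=sZ$. Since $\mathbb EZ=0$ and $\mathbb E|Z|^{1+\gamma}\le1$, we get $\|\mathcal Bw\|_\infty\le Ls^{1+\gamma}$. Lemma 1, applied to $\mathcal Bf_j$ with $k=\ell-1$, now yields

$$\|\mathcal B^\ell f_j\|_\infty\le s^{\ell-1}\|\mathcal Bw\|_\infty\le Ls^\beta .$$

Summing (A.1) over $j$ completes the proof. ∎

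### A.2. Proof of Theorem 4.1

We first show that

$$|g_j'(\theta_j+st)-f_j'(\theta_j)|\le Mq\,(4+|t|)\qquad\text{for all }t\in\mathbb R. \tag{A.2}$$

If $\ell\ge2$, then $s^k\le q$ for $1\le k\le\ell-1$, so Lemma 1 gives

$$\|g_j'-f_j'\|_\infty\le\sum_{k=1}^{\ell-1}\|\mathcal B^kf_j'\|_\infty\le L'q\sum_{k\ge1}(4/5)^k=4L'q .$$

Adding $|f_j'(\theta_j+st)-f_j'(\theta_j)|\le L's|t|$ gives (A.2). If $\ell=1$, then $g_j=f_j$, and the left side of (A.2) is at most $L|st|^\gamma\le Lq(1+|t|)$.

Now define

$$r_j(t):=\frac{g_j(\theta_j+st)-g_j(\theta_j)-stf_j'(\theta_j)}{sG},\qquad R(\mathbf z):=\sum_{j=1}^d\big(r_j(z_j)-\mathbb E\,r_j(Z)\big).$$

The two sides of (4.1) differ by a constant and have the same mean, so they are equal. Each $g_j'$ is bounded and continuous, because $f_j'$ is and $\mathcal B$ preserves these properties. Hence $\nabla R$ is bounded and continuous.

Put $a:=Mq/G=v/\sqrt d$. By (A.2) and $r_j(0)=0$,

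$$|r_j'(t)|\le a(4+|t|),\qquad |r_j(t)|\le a(4|t|+t^2/2).$$

Since $\mathbb EZ^2=1$ and $\mathbb EZ^4=3$, Minkowski's inequality shows that $r_j'(Z)$ and $r_j(Z)$ both have $L^2$ norm at most $5a$. Using the independence of the $z_j$ for the first sum, we obtain

$$\mathbb ER(\mathbf z)^2=\sum_{j=1}^d\operatorname{Var}r_j(Z)\le25v^2,\qquad \mathbb E\|\nabla R(\mathbf z)\|^2=\sum_{j=1}^d\mathbb E\,r_j'(Z)^2\le25v^2 .\qquad∎$$

### A.3. Proof of Lemma 2

Fix a continuous $\psi:\mathbb R\to[0,1]$, and put $\psi_0:=\psi-\mathbb E\psi(Z)$, so that $|\psi_0|\le1$. The continuously differentiable function

$$h(x):=e^{x^2/2}\int_{-\infty}^x\psi_0(t)e^{-t^2/2}\,dt=-e^{x^2/2}\int_x^\infty\psi_0(t)e^{-t^2/2}\,dt$$

solves Stein's equation $h'(x)-xh(x)=\psi_0(x)$. Using the first integral for $x\le0$ and the second for $x>0$, we get

$$|h(x)|\le\int_0^\infty e^{-|x|y-y^2/2}\,dy\le\min\big\{\sqrt{\pi/2},\,1/|x|\big\}.$$

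This gives the classical bounds $|h|\le\sqrt{\pi/2}$ and $|h'|\le2$.

Let $V:=\langle\mathbf u,\mathbf z\rangle+R(\mathbf z)$. Integration by parts against the normal density of $z_j$ gives

$$\mathbb E[z_jh(V)]=\mathbb E\big[h'(V)\big(u_j+\partial_jR(\mathbf z)\big)\big].$$

Multiplying by $u_j$, summing over $j$ and using $\|\mathbf u\|=1$, we get

$$\mathbb E[\langle\mathbf u,\mathbf z\rangle h(V)]=\mathbb E\big[h'(V)\big(1+\langle\mathbf u,\nabla R(\mathbf z)\rangle\big)\big].$$

Therefore

$$\mathbb E\psi(V)-\mathbb E\psi(Z)=\mathbb E[h'(V)-Vh(V)]=-\mathbb E\big[h'(V)\langle\mathbf u,\nabla R(\mathbf z)\rangle\big]-\mathbb E\big[h(V)R(\mathbf z)\big].$$

Insert the bounds on $h$ and $h'$, and take the supremum over $\psi$. ∎

### A.4. Proof of Theorem 5.1

Let $m:=\mathbb EW$, so that $|m|\le b$ by Theorem 3.1. Theorem 4.1 and Lemma 2 give

$$d_{\rm TV}(W,Z+m)=d_{\rm TV}(W-m,Z)\le5\big(2+\sqrt{\pi/2}\big)v\le17v.$$

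For $m\neq0$, the densities of $Z$ and $Z+m$ cross only at $m/2$. Hence

$$d_{\rm TV}(Z+m,Z)=\mathbb P\{|Z|\le|m|/2\}\le |m|/\sqrt{2\pi}\le b/2 .$$

The triangle inequality proves the first bound. For the second, $\langle\mathbf u,\mathbf z\rangle$ has $L^2$ norm one, so (4.1) and (4.2) give

$$\big|\mathbb E^{1/2}W^2-1\big|\le\mathbb E^{1/2}\big(R(\mathbf z)+m\big)^2\le5v+b.\qquad∎$$

### A.5. Proof of Corollary 5.1

Since $v\vee b\le\Delta$, Theorem 5.1 gives (5.2), and hence (1.4) and (b). Put $\lambda:=\log(1/s^2)$.

(a) If $\lambda\ge1/\beta$, then $s\sqrt d\le\sqrt\beta\,s\sqrt{d\lambda}$. Otherwise

$$s^{2-\beta}=e^{(\beta-2)\lambda/2}\le e^{(1-1/\beta)/2}\le\sqrt\beta,$$

so $s\sqrt d\le\sqrt\beta\,s^{\beta-1}d$. In both cases the claim follows from (5.2).

(c) If $\lambda\ge34^2$, then $q=s$ and $17v\le\frac12MG^{-1}s\sqrt{d\lambda}$. Each of the two terms $17v$ and $b/2$ in (5.1) is then at most half the right side of (1.3) with $C=M$. ∎

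### A.6. The Example in Remark 3

Fix $n$ and $d$, and take $f(\boldsymbol\theta)=\sin\theta_1$ at $\boldsymbol\theta=\mathbf 0$. Then $G=1$, and $f\in\mathcal F_d^\beta$ for every $\beta$, with $L=2$ and $L'=1$.

Since $-\mathcal B\sin=(1-e^{-s^2/2})\sin$, summing a geometric series gives $|g|\le e^{s^2/2}$. For $1/2\le s<1$ we therefore have $|W|\le2\sqrt e<4$, and the left side of (1.3) is at least $\mathbb P\{Z>4\}>0$. For any fixed $C$, the right side tends to zero if we first let $\beta\to\infty$ and then let $s\uparrow1$. ∎
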